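# Maximum Entropy Distributions on Orbitopes: Polar Representations and the Limit of Computability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a point in the convex hull of an orbit of a compact Lie group. We study the distribution on the orbit that has mean $A$ and is closest to the invariant measure in Kullback–Leibler divergence. Leake and Vishnoi computed this distribution for adjoint orbits, asked which other orbitopes can be treated, and named the polar ones as the likely candidates. We prove that, among irreducible tensor representations of products of the groups $\mathrm{SO}(n)$, $\mathrm U(n)$ and $\mathrm{Sp}(n)$, polarity is the exact boundary. In a polar representation, the optimal value can be computed in polynomial time with additive error $O(n\log n)$ on every orbit. In every other one, the same task is NP-hard. The algorithm covers all polar orbitopes, including the symmetric Schur–Horn and Fan orbitopes with arbitrary spectra. In place of the Harish-Chandra formula it uses a two-sided estimate for orbital integrals, valid for all root systems and all arguments, in which both constants are sharp.

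## 1 Introduction

Let a compact connected Lie group $G$ act by linear isometries on a Euclidean space $V$. The orbit $\mathcal O(F)$ of a point $F\in V$ carries a unique invariant probability measure $\mu_F$, and its convex hull $\mathcal K(F)$ is called an *orbitope* [BB05, SSS11]. Matrices with given eigenvalues, matrices with given singular values, and multipartite quantum states related by local unitaries all form such orbits. The representation is *polar* if some linear subspace meets every orbit and is orthogonal to the orbits wherever it meets them. In the first two examples, the real diagonal matrices form such a subspace.

**The problem studied in this paper.** Given $F$ and $A\in\mathcal K(F)$, we want the distribution on $\mathcal O(F)$ with mean $A$ that has the least KL divergence to $\mu_F$. We denote this least divergence by $\mathrm{KL}_F(A)$. By duality,
$$
\mathrm{KL}_F(A)=\sup_{Y\in V}\ \langle Y,A\rangle-\mathcal E_F(Y),\qquad \mathcal E_F(Y):=\log\int_{\mathcal O(F)}e^{\langle Y,X\rangle}\,d\mu_F(X). \tag{1}
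$$
We ask for which representations this program can be solved efficiently.

**A special case.** Leake and Vishnoi solved (1) for Hermitian projections [LV20a] and then for adjoint orbits [LV20b]. Their algorithm has error $\varepsilon$ and runs in time polynomial in the input size, $\log(1/\varepsilon)$ and $1/\eta$, where $\eta$ is the distance from $A$ to the boundary. For $\mathrm U(n)$, a sampler followed in [LMV21]. These results depend on exact descriptions of $\mu_F$, such as the Harish-Chandra formula, which do not extend even to real symmetric matrices. A remark in [LV20b, §3.3] asks about other orbitopes and points to the polar ones.

**Our contribution.** Our main result is a dichotomy (Theorem 3.1). Its positive half is a deterministic polynomial time algorithm for every polar orbitope, with additive error $O(\log|W|)$, where $W$ is the Weyl group (Theorem 3.2). For $n\times n$ matrices this error is $O(n\log n)$, independently of $F$, $A$ and $\eta$. By comparison, the optimal value is typically of order $n^2$ and is unbounded near the boundary. The negative half says that no non-polar tensor representation admits such an algorithm unless $\mathrm P=\mathrm{NP}$. The proof has four ingredients.

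1. **A differential equation on the Weyl group (Section 5.1).** A polar orbital integral is the average of the entries of a vector indexed by $W$. Along rays this vector solves a linear equation with a symmetric matrix. The same equation was used to bound the Dunkl kernel and to find its asymptotics [dJ93, RdJ02].

2. **A sharp two-sided estimate (Theorem 3.3).** We compare the solution with the integral of the top eigenvalue of that matrix. The discrepancy is monotone along the ray, and the Macdonald–Mehta integral gives its limit exactly. As a result, real and quaternionic integrals are close to powers of determinants. For bounded spectra, such a relation was known to leading order as $n\to\infty$ [GZ02, Zub08], and the limit can be computed numerically [MM26]. Our estimate holds in every dimension and for all spectra.

3. **Restriction to a stabilizer (Sections 4.3 and 4.4).** We perturb a block diagonal tensor so that optimization over $G$ becomes optimization over its stabilizer. In every non-polar case this encodes MAX-CUT or MAX-3LIN.

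4. **Growth of the entropy at the boundary (Section 4.5).** The entropy problem comes with a promise that $A$ is an interior point. Using the Casimir operator and Bernstein's inequality, we locate the boundary from rough entropy estimates without breaking the promise.

The positive half is an approximation result. We do not obtain error $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$ on all polar orbitopes, and we do not give a sampler.

**Connection to orbitopes.** Polar orbitopes have well understood faces [BGH13] and are spectrahedra [KS20]. Hardness of optimization was known for particular non-polar orbits, such as rank-one tensors [HL13] and Grassmannians under quadratic objectives [LLY24], and Barvinok gave approximation algorithms for general orbits [Bar02]. For discrete distributions, the link between maximum entropy and counting is due to Singh and Vishnoi [SV14]. The classification below treats all irreducible tensor representations at once, and it applies to linear optimization as well as to entropy.

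## 2 Preliminaries

Throughout, $V$ has no nonzero fixed vector and $N=\dim V$. We write $\mathrm{opt}_F(Y)=\max_{g\in G}\langle Y,gF\rangle$. NP-hardness is meant under polynomial time Turing reductions.

### 2.1 Lie theory preliminaries

**Polar representations.** A polar representation has the same orbits as the isotropy representation of a symmetric space [Dad85]. It therefore has a Cartan subspace $\mathfrak a$ and restricted roots with multiplicities $m_\alpha$. Let $R_+$ be the set of positive indivisible roots, let $W$ be the Weyl group generated by the reflections $s_\alpha$, and put $k_\alpha=(m_\alpha+m_{2\alpha})/2$. Kostant's theorem says that the orthogonal projection of $\mathcal O(x)$ to $\mathfrak a$ is the convex hull of $Wx$, for every $x\in\mathfrak a$ [Kos73].

Orbits are products over the irreducible factors. By the classification [Hel78], a factor of rank greater than $8$ has a Weyl group of type $A$, $B$ or $D$, and its roots $e_i-e_j$ have $k_\alpha\in\{\frac12,1,2\}$.

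**Dunkl kernels.** Let $k$ now be any positive $W$-invariant function on a reduced crystallographic root system in $\mathfrak a$. Put
$$
\gamma=\sum_{\alpha\in R_+}k_\alpha,\qquad \rho_\alpha=\sum_{\beta\in R_+}k_\beta\frac{\langle\alpha,\beta\rangle}{\|\alpha\|^2},\qquad \omega_k(x)=\prod_{\alpha\in R_+}\left(\frac{2\langle\alpha,x\rangle^2}{\|\alpha\|^2}\right)^{k_\alpha}.
$$
The numbers $\rho_\alpha$ are positive for $\alpha\in R_+$. Let $c_k$ be the mean of $\omega_k$ under the standard Gaussian measure. We use the following published facts.

- **(D1)** [Opd93, dJ93]. There is an entire function $E_k(x,y)$, symmetric in its arguments, with $E_k(x,0)=1$, $E_k(wx,wy)=E_k(x,y)$ and $E_k(tx,y)=E_k(x,ty)$. With $\partial_v$ acting on $y$, it satisfies
$$
\partial_vE_k(x,y)+\sum_{\alpha\in R_+}k_\alpha\langle\alpha,v\rangle\frac{E_k(x,y)-E_k(x,s_\alpha y)}{\langle\alpha,y\rangle}=\langle v,x\rangle E_k(x,y).
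$$
We write $J_k(x,y)=|W|^{-1}\sum_wE_k(wx,y)$.
- **(D2)** [Rös99]. The function $E_k(x,\cdot)$ is the Laplace transform of a probability measure on the convex hull of $Wx$.
- **(D3)** [dJ06]. If $k$ comes from a polar representation, then $\mathcal E_x(y)=\log J_k(x,y)$ for $x,y\in\mathfrak a$.
- **(D4)** [RdJ02]. For $x,y$ in the same open Weyl chamber,
$$
\lim_{t\to\infty}t^\gamma e^{-t\langle x,y\rangle}E_k(x,ty)=c_k\big/\sqrt{\omega_k(x)\omega_k(y)}.
$$
- **(D5)** [Opd89]. The Macdonald–Mehta integral is $c_k=\prod_{\alpha\in R_+}\Gamma(1+\rho_\alpha+k_\alpha)/\Gamma(1+\rho_\alpha)$.

**Tensor types.** A *tensor type* is a finite list of factors. The $j$th factor is one of the series $\mathrm{SO}(n)$, $\mathrm U(n)$, $\mathrm{Sp}(n)$, acting on $\mathbb F_j^n$ with $\mathbb F_j=\mathbb R,\mathbb C,\mathbb H$ respectively, together with a nonempty partition. For $\mathrm U(n)$ we take a pair of partitions, not both empty. The *degree* $d$ is the total size of all the partitions, and $G_n$ is the product of the groups. We always take $n$ large.

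Weyl's construction realizes the complex irreducible representation with these highest weights in a space of tensors with $d$ legs. Each leg is the complex defining representation of one factor, or its conjugate. The representation consists of the traceless tensors in the image of a fixed product of Young symmetrizers.

If this representation has a real structure, that structure conjugates the entries, applies the symplectic form to the symplectic legs, and exchanges unitary legs with conjugate ones. We then let $V_n$ be its fixed subspace. Otherwise $V_n$ is the whole representation, viewed as a real space. In both cases:

- $V_n$ is irreducible, has dimension $\Theta(n^d)$, and is cut out by explicit rational linear equations;
- $V_n\subset V_{n+1}$;
- $V_n$ is invariant under the group $\widehat G_n$ obtained by replacing each $\mathrm{SO}(n)$ with $\mathrm O(n)$.

**Proposition 2.1.** *The representation $V_n$ is polar if and only if $d=1$, or $d=2$ and all factors belong to the same series.*

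*Proof.* In degree one the orbits are spheres. The listed types of degree two are the symmetric, skew-symmetric, Hermitian and square matrix representations, which come from classical symmetric spaces. In every other case $\dim V_n-\dim G_n=\Omega(n^2)$. But an irreducible polar representation of rank $r$ has $\dim V-\dim G\le r$ and $r(r+1)/2\le|R_+|\le\dim G$, which here would give $r=O(n)$. ∎

### 2.2 Three further tools

**Cubic forms.** For a trilinear form $T$, put $\|T\|=\max T(u,v,w)$ over vectors with entries in $[-1,1]$. It is NP-hard to approximate $\|T\|$ within any constant factor, even for polynomially bounded integer coefficients. Indeed, Håstad's theorem on MAX-3LIN [Hås01] gives this hardness for the maximum over the cube of a multilinear cubic form $q$. By polarization, the symmetric trilinear form of $q$ satisfies $\max q\le\|T\|\le\frac92\max q$.

**Optimization from membership** [Liu07, Gha10]. Let $K\subset\mathbb R^N$ be convex with $B(0,r)\subset K\subset B(0,1)$. The maximum of a unit linear functional on $K$ can be found to within $\varepsilon$ in time $\mathrm{poly}(N,1/r,1/\varepsilon)$, given a membership oracle. The oracle may err on points within a distance $1/\mathrm{poly}(N,1/r,1/\varepsilon)$ of the boundary.

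**Bernstein's inequality** [Boa54, §11.4]. If $p$ is a real finite exponential sum with frequencies in $[-\tau,\tau]$ and $|p|\le1$ on $\mathbb R$, then $|p'|\le\tau\sqrt{1-p^2}$.

## 3 Our Framework and Results

### 3.1 The Maximum Entropy Framework

We normalize so that $0<\|F\|\le1$. The point $A$ is in the *$\eta$-interior* of $\mathcal K(F)$ if the ball of radius $\eta$ about $A$, within the span of the orbit, lies in $\mathcal K(F)$. The primal program minimizes $D_{\mathrm{KL}}(\nu\,\|\,\mu_F)$ over probability measures $\nu$ on $\mathcal O(F)$ with mean $A$. The dual program maximizes
$$
f_A(Y)=\langle Y,A\rangle-\mathcal E_F(Y).
$$
Our signs are opposite to those of [LV20b].

### 3.2 Duality and Strong Duality

Let $\nu_Y$ be the probability measure proportional to $e^{\langle Y,X\rangle}\mu_F$. For interior $A$, strong duality holds and the primal optimum is $\nu_{Y^\star}$, where $Y^\star$ maximizes $f_A$ [LV20a]. As in any exponential family, the maximizer in the span of the orbit is the gradient of $\mathrm{KL}_F$ at $A$. Also,
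$$
\mathrm{KL}_F(A)-f_A(Y)=D_{\mathrm{KL}}(\nu_{Y^\star}\,\|\,\nu_Y).
$$
We call this quantity the *gap* of $Y$.

### 3.3 Main Result

Fix a tensor type. In the *entropy problem with error $\delta$*, we are given rational $F,A\in V_n$ and $\eta>0$, with $A$ in the $\eta$-interior of $\mathcal K(F)$. We must output $\mathrm{KL}_F(A)$ to within $\delta$. As in [LV20b], *polynomial time* means polynomial in the dimension, the bit size of the input, and $1/\eta$.

**Theorem 3.1 (Dichotomy).**

1. *If the tensor type is polar, the entropy problem with error $O(n\log n)$ can be solved in deterministic polynomial time.*
2. *If it is not polar, the entropy problem with error $Cn\log n$ is NP-hard for every constant $C$. Linear optimization over $\mathcal K(F)$ and membership in $\mathcal K(F)$ are also NP-hard at inverse polynomial precision.*

The first part holds in greater generality.

**Theorem 3.2 (General algorithm).** *Let a polar representation be given by its root system, in standard coordinates, and its multiplicities. Let $F,A\in\mathfrak a$ be rational, with $A$ in the $\eta$-interior of $\mathcal K(F)$. We can deterministically compute $\mathrm{KL}_F(A)$ to within $\delta$, together with a point $Y^\circ\in\mathfrak a$ of gap at most $\delta$, in each of the following regimes, where $0<\varepsilon<1$:*

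1. *$\delta=5\log|W|$, in polynomial time;*
2. *$\delta=\varepsilon\dim V$, in polynomial time multiplied by $\exp\big(O(\varepsilon^{-1}\log^2(2/\varepsilon))\big)$;*
3. *$\delta=\varepsilon$, in time that is also polynomial in $|WF|$ and $\log(1/\varepsilon)$.*

To state the estimate behind this algorithm, define two symmetric operators on functions $\phi:W\to\mathbb R$:
$$
(D\phi)(w)=\langle wx,y\rangle\phi(w),\qquad(\Lambda\phi)(w)=\sum_{\alpha\in R_+}k_\alpha\big(\phi(w)-\phi(s_\alpha w)\big).
$$
Let $\lambda(t)$ be the largest eigenvalue of $tD-\Lambda$, and put
$$
S_k(x,y)=\int_0^1\lambda(t)\,\frac{dt}t .
$$
The integral converges because $|\lambda(t)|\le t\|D\|$. The definition immediately gives the scaling law
$$
S_{\theta k}(x,\theta y)=\theta S_k(x,y)\qquad(\theta>0). \tag{2}
$$

**Theorem 3.3 (Sharp estimate for orbital integrals).** *Let $\chi(s)=\Gamma(1+s)(e/s)^s$. For all $x,y\in\mathfrak a$,*
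$$
\kappa_k\,e^{S_k(x,y)}\le J_k(x,y)\le e^{S_k(x,y)},\qquad\text{where}\quad\kappa_k=\frac1{|W|}\prod_{\alpha\in R_+}\frac{\chi(\rho_\alpha+k_\alpha)}{\chi(\rho_\alpha)}\ge\frac1{|W|}.
$$
*Both constants are best possible.*

**Remark 3.4.** Theorem 3.1(2) also excludes algorithms that only return a point of gap $\varepsilon$ in time polynomial in $1/\varepsilon$. Suppose $Y_j$ has gap $\varepsilon$ at $jA/m$. Then $\langle Y_j,A\rangle$ is an $\varepsilon$-subgradient of $t\mapsto\mathrm{KL}_F(tA)$ at $j/m$. Hence $m^{-1}\sum_{j=1}^{m-1}\langle Y_j,A\rangle$ is within $m\varepsilon+\|Y^\star\|/m$ of $\mathrm{KL}_F(A)$.

## 4 Proof of the Main Result

We first assemble the proof of Theorem 3.1 from the results of the subsections.

For a polar type, $\mathrm{KL}_F(A)$ depends only on the orbits of $F$ and $A$. Their representatives in $\mathfrak a$ are given by eigenvalues or singular values, together with the sign of a determinant or Pfaffian in type $D$. We apply Theorem 3.2(1), with $\log|W|=O(n\log n)$. Approximate representatives suffice, because on the ball of Lemma 4.1 the dual objective is Lipschitz in $F$ and $A$ with a polynomial constant.

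For a non-polar type, Proposition 4.3 shows that linear optimization is NP-hard on centrally symmetric orbitopes. Section 4.5 reduces optimization to membership, and membership to the entropy problem. ∎

### 4.1 Bounding Box

The following is the balancedness argument of [LV20a, LV20b].

**Lemma 4.1.** *If $A$ is in the $\eta$-interior of $\mathcal K(F)$, then $\mathrm{KL}_F(A)\le N\log(6/\eta)$, and $f_A$ has a maximizer of norm at most $2N\eta^{-1}\log(6/\eta)$.*

*Proof.* At most $(6/\eta)^N$ balls of radius $\eta/2$ centred on the orbit are needed to cover it. All such balls have the same mass, which is therefore at least $(\eta/6)^N$. Thus
$$
\mathcal E_F(Y)\ge\mathrm{opt}_F(Y)-\eta\|Y\|/2-N\log(6/\eta).
$$
For $Y$ in the span of the orbit we have $\mathrm{opt}_F(Y)\ge\langle Y,A\rangle+\eta\|Y\|$. So $f_A(Y)\le N\log(6/\eta)-\eta\|Y\|/2$, while $f_A(0)=0$. ∎

### 4.2 Ellipsoid Framework

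*Proof of Theorem 3.2.* The function $\mathcal E_F$ is invariant, and by Kostant's theorem $\langle\cdot,A\rangle$ attains its maximum over any orbit in $\mathfrak a$. So we may maximize over the ball in $\mathfrak a$ whose radius is given by Lemma 4.1.

Fix $r_0\ge8$. Proposition 5.3 provides a convex $1$-Lipschitz function $\widetilde{\mathcal E}$, with an evaluation oracle, such that
$$
|\widetilde{\mathcal E}-\mathcal E_F|\le\delta_0:=2\sum_{i:\,r_i>r_0}\log|W_i|.
$$
Here $r_i$ and $W_i$ are the ranks and Weyl groups of the irreducible factors. The ellipsoid method [GLS88, §4.3] maximizes $\langle y,A\rangle-\widetilde{\mathcal E}(y)$ on the ball to within $\varepsilon'$, at a cost polynomial in $\log(1/\varepsilon')$. The value it finds is within $\delta_0+\varepsilon'$ of $\mathrm{KL}_F(A)$, and the point it finds has gap at most $2\delta_0+\varepsilon'$.

For (1), take $r_0=8$. For (2), a factor of rank $r>8$ has $\log|W_i|\le r\log(2r)$ and dimension at least $r^2/2$. So it suffices to take $r_0=O(\varepsilon^{-1}\log(2/\varepsilon))$. For (3), take $\widetilde{\mathcal E}=\mathcal E_F$ and evaluate it by Lemma 5.2. ∎

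### 4.3 Restrict to a Stabilizer

Fix a tensor type with $d\ge2$. Constants may depend on the type. A matrix $Z$ over $\mathbb F_j$ acts on each leg $p$ that belongs to the $j$th factor, and we write $Z^{(p)}$ for this action. Define the Hermitian matrix $M_j(X)$ by
$$
\mathrm{Re}\,\mathrm{Tr}\big(ZM_j(X)\big)=\sum_p\langle X,Z^{(p)}X\rangle\quad\text{for all Hermitian }Z.
$$
This matrix is positive semidefinite and quadratic in $X$, and $M_j(gX)=g_jM_j(X)g_j^{-1}$.

Call $X$ *concise* if each $M_j(X)$ is positive definite on the coordinates of $\mathbb F_j^n$ that $X$ uses. A nonzero tensor of the type that uses as few coordinates as possible is concise, since otherwise a rotation would free a coordinate. Such a tensor can be chosen rational, because the tensors of the type on a given set of coordinates form a rational subspace.

Fix a nonzero concise rational tensor $P$. Place copies $P^{(1)},\dots,P^{(m)}$ on disjoint *blocks* of coordinates, with $n=O(m)$. The unused coordinates form one more block. For a large constant integer $C_0$, put
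$$
F_0=\sum_{a=1}^mt_aP^{(a)},\qquad t_a=C_0m+a.
$$
Let $H$ be the stabilizer of $F_0$ in $G_n$, and let $\mathfrak g$ be the Lie algebra of $G_n$.

**Lemma 4.2.** *The group $H$ consists of the block diagonal elements of $G_n$ whose first $m$ blocks each fix $P$. Moreover, let $F_1,Y_1\in V_n$ have polynomially bounded norm and be orthogonal to $F_0$ and to $\mathfrak gF_0$. There is $L=\mathrm{poly}(m)$ such that, for $0<\varepsilon\le1/(4L^4)$,*
$$
0\le\mathrm{opt}_{F_0+\varepsilon F_1}(F_0+\varepsilon Y_1)-\|F_0\|^2-\varepsilon^2\max_{h\in H}\langle Y_1,hF_1\rangle\le\varepsilon^4L^6.
$$

*Proof.* Take $g\in G_n$ and put $s=\|gF_0-F_0\|$. We first show that $g$ is within $\mathrm{poly}(m)\,s$ of $H$.

Since $d\ge2$, the matrix $M_j(F_0)$ is block diagonal, with blocks $t_a^2M_j(P)$ and a zero block. All ratios $t_a/t_b$ are within $1/C_0$ of $1$. So for large $C_0$, eigenvalues from different blocks differ by at least $1$. The commutator of $g_j$ with $M_j(F_0)$ has norm
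$$
\|M_j(gF_0)-M_j(F_0)\|\le\mathrm{poly}(m)\,s.
$$
Writing it in an eigenbasis shows that the off-diagonal blocks of $g$ have norm at most $\mathrm{poly}(m)\,s$. The polar factors of the diagonal blocks then form a block diagonal $g'\in\widehat G_n$ within $\mathrm{poly}(m)\,s$ of $g$. Each of its first $m$ blocks moves $P$ by at most $\mathrm{poly}(m)\,s$.

For a single block, the orbit map of $P$ is a fixed embedding of a compact homogeneous space, so it is bi-Lipschitz. Hence each of these blocks is within $\mathrm{poly}(m)\,s$ of an element fixing $P$. We obtain $h\in\widehat G_n$ that fixes $F_0$ blockwise and satisfies $\|g-h\|\le\mathrm{poly}(m)\,s$. The case $s=0$ gives the description of $H$.

If $\|g-h\|<2$ in operator norm, then $h$ lies in the component of $g$, so $h\in H$. Otherwise $s\ge1/\mathrm{poly}(m)$, and we replace $h$ by the identity. In both cases $g=e^\xi h$ with $h\in H$ and $\xi\in\mathfrak g$, where the operator norm of $\xi$ on $V_n$ is at most $Ls$. We also take $L\ge\|F_0\|,\|F_1\|,\|Y_1\|$.

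Now expand the objective. We have $\langle F_0,gF_0\rangle=\|F_0\|^2-s^2/2$. Both $Y_1$ and $hF_1$ are orthogonal to $F_0$ and to $\xi F_0$, so
$$
\langle Y_1,gF_0\rangle+\langle F_0,gF_1\rangle=\langle Y_1,e^\xi F_0\rangle+\langle e^{-\xi}F_0,hF_1\rangle\le L^4s^2.
$$
Finally, $\langle Y_1,gF_1\rangle\le\langle Y_1,hF_1\rangle+L^3s$. The errors add up to at most $-s^2/4+\varepsilon^2L^3s\le\varepsilon^4L^6$. The lower bound follows by taking $g\in H$. ∎

### 4.4 Hardness of Linear Optimization

**Proposition 4.3.** *For every non-polar tensor type, it is NP-hard to compute $\mathrm{opt}_F(Y)$ with inverse polynomial additive error, for rational $F,Y$ of norm at most $1$. This remains true when $-F\in\mathcal O(F)$.*

*Proof.* By Lemma 4.2 and rescaling, it suffices to find $P,F_1,Y_1$ for which
$$
\mathrm{val}=\max_{h\in H}\langle Y_1,hF_1\rangle
$$
is NP-hard to compute to within a small constant, and for which one element of $G_n$ negates both $F_0$ and $F_1$. By Proposition 2.1 there are two cases.

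**(1) Degree at least three.** Let $P'$ be a nonzero concise rational tensor, and let
$$
P=P'\oplus P'\oplus(-P')\oplus(-P')
$$
occupy four sub-blocks. Let $\sigma$ and $\tau$ permute the sub-blocks as $(12)(34)$ and $(13)(24)$. They are commuting even permutations of the coordinates, and $\sigma P=P$, $\tau P=-P$.

Consider $d$ blocks, and take a basis tensor whose $p$th leg lies in the first sub-block of the $p$th block. This tensor and its images under permutations of the legs are traceless and linearly independent. So its Young symmetrization is nonzero and traceless. If there is a real structure, we pass to the real or the imaginary part, whichever is nonzero. This gives a nonzero rational tensor $B'$ of the type, each of whose terms has exactly one leg in each of the $d$ blocks. Put
$$
B=(1-\tau)(1-\sigma_1)(1-\sigma_2)(1-\sigma_3)B',
$$
where $\sigma_p$ acts on the $p$th block and $\tau$ acts on all blocks. The sixteen terms have disjoint supports, so $B\ne0$. Each of $\sigma_1,\sigma_2,\sigma_3,\tau$ negates $B$.

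Let $T=(T_{abc})$ be a nonzero integer trilinear form. Use one block for each variable in each of its three arguments, and $d-3$ further blocks. Let $B^{abc}$ be the copy of $B$ on the blocks $a,b,c$ followed by the further blocks. Set
$$
F_1=\sum_{a,b,c}B^{abc},\qquad Y_1=\sum_{a,b,c}T_{abc}B^{abc}.
$$
Every term of $F_0$, or of an element of $\mathfrak gF_0$, has at least $d-1\ge2$ legs in one block. So $F_1$ and $Y_1$ have the required orthogonality. Applying $\tau$ in all blocks negates $F_0$ and $F_1$.

Let $h\in H$ have blocks $h_a$, and let $h'$ denote its further blocks. Tensors $B^{abc}$ with different indices occupy different sets of blocks, so
$$
\langle Y_1,hF_1\rangle=\sum_{a,b,c}T_{abc}\,\varphi(h_a,h_b,h_c,h'),\qquad\varphi(h_1,\dots,h_d)=\langle B,(h_1\oplus\dots\oplus h_d)B\rangle.
$$
The function $\varphi$ is a fixed real multilinear form. We expand it in the real coordinates of its arguments, all of which lie in $[-1,1]$. This gives $\mathrm{val}\le C_1\|T\|$ for a constant $C_1$. On the other hand, choosing each variable block to be $1$ or $\sigma$, and $h'=1$, gives $\mathrm{val}\ge\|B\|^2\|T\|$. So $\mathrm{val}$ determines $\|T\|\ge1$ to within a constant factor, which is NP-hard.

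**(2) Degree two, with different series.** Here $V_n$ is the space $\mathbb F^{n\times n}$, with action $X\mapsto g_1Xg_2^*$. The matrix $g_1$ is unitary over $\mathbb F$, and $g_2$ is unitary (or special orthogonal) over a smaller field $\mathbb K$. Let $\mathbf j=i$ if $\mathbb F=\mathbb C$, and let $\mathbf j$ be the quaternion $j$ if $\mathbb F=\mathbb H$. Then $\mathbf j$ is orthogonal to $\mathbb K$, and $\mathbf j\bar u=u\mathbf j$ for $u\in\mathbb K$.

Take $P=(1)$, so that $F_0=\mathrm{diag}(t_a)$. The group $H$ consists of the pairs $g_1=g_2=\mathrm{diag}(u_a)$ with $u_a\in\mathbb K$ of modulus one. We keep one dummy index, which absorbs the determinant condition when $\mathbb K=\mathbb R$. The element $(-I,I)$ negates everything.

For a real skew-symmetric matrix $Z$, put $X_Z=\mathbf jZF_0^{-1}$. Since $\mathbf jZ$ is Hermitian, $X_Z$ is orthogonal to $\xi F_0$ for every skew-Hermitian $\xi$. It is also orthogonal to every matrix over $\mathbb K$. So it is orthogonal to $F_0$ and to $\mathfrak gF_0$. Moreover,
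$$
\langle X_{Z'},hX_Z\rangle=\sum_{a<b}Z_{ab}Z'_{ab}\,(t_a^{-2}+t_b^{-2})\,\mathrm{Re}(u_au_b).
$$
We can therefore realize any objective $\sum_{a<b}w_{ab}\,\mathrm{Re}(u_au_b)$ with polynomially bounded integer weights.

Given a graph on $v$ vertices, give its edges weight $-1$. Join each vertex $a$ to two new vertices $a',a''$ by a triangle whose edges have weight $6v^3$. Over signs $u_a=\pm1$, the maximum equals
$$
18v^4-\#\text{edges}+2\,\text{MAX-CUT}.
$$
For complex $u_a$, let $s_a$ be the distance from $u_a$ to $\{\pm1\}$. Since $u_a^2=(u_au_{a'})(u_au_{a''})\overline{u_{a'}u_{a''}}$, we have
$$
s_a\le|1-u_a^2|\le|1-u_au_{a'}|+|1-u_au_{a''}|+|1-u_{a'}u_{a''}|.
$$
As $\mathrm{Re}\,z=1-|1-z|^2/2$ on the unit circle, the triangle at $a$ falls short of its maximum by at least $v^3s_a^2$. Rounding $u_a$ to the nearest sign changes the edge terms by at most $vs_a$. So the complex maximum exceeds the maximum over signs by at most $v\max_s(vs-v^3s^2)=1/4$. Thus $\mathrm{val}$ determines the maximum cut. ∎

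### 4.5 From Entropy to Membership

Assume that $-F\in\mathcal O(F)$, and scale so that $\frac12\le\|F\|\le1$. By irreducibility, $\int\langle Y,X\rangle^2d\mu_F=\|Y\|^2\|F\|^2/N$. Together with central symmetry, this shows that $K=\mathcal K(F)$ contains the ball of radius $r=1/(2N)$. So optimization over $K$ reduces to membership in $K$, by Section 2.2. It remains to decide membership using entropy estimates.

Let $(\xi_i)$ be a basis of $\mathfrak g$ that is orthonormal for the Frobenius norm. The Casimir operator $-\sum\xi_i^2$ acts on $V_n$ by a scalar $c$. The usual formula for $c$ in terms of the highest weight gives $c=\Omega(n)$. Put $q=c/d^2$.

**Lemma 4.4 (Growth at the boundary).** *For $B$ on the boundary of $K$ and $0\le u_1\le u_2<1$,*
$$
\mathrm{KL}_F(u_2B)-\mathrm{KL}_F(u_1B)\ge\frac q2\log\frac{1-u_1^2}{1-u_2^2}.
$$

*Proof.* Let $A=uB$, let $Y$ be its dual optimum, and let $X\sim\nu_Y$. Put $\xi=\sum_i\langle Y,\xi_iX\rangle\xi_i$. Integration by parts along the rotations $e^{t\xi_i}$ gives $\mathbb E[\xi X]=cA$. Pairing this with $Y$ gives $\mathbb E\|\xi\|^2=c\langle Y,A\rangle$.

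Choose $Z$ with $\langle Z,B\rangle=1$ and $|\langle Z,\cdot\rangle|\le1$ on $K$. The function $t\mapsto\langle Z,e^{t\xi}X\rangle$ is bounded by $1$ and has frequencies at most $d\|\xi\|$. Bernstein's inequality gives
$$
\langle Z,\xi X\rangle\le d\|\xi\|\sqrt{1-\langle Z,X\rangle^2}.
$$
Take expectations and apply the Cauchy–Schwarz and Jensen inequalities:
$$
cu\le d\sqrt{c\langle Y,A\rangle}\,\sqrt{1-u^2}.
$$
Therefore $\frac d{du}\mathrm{KL}_F(uB)=\langle Y,B\rangle\ge qu/(1-u^2)$. Now integrate. ∎

**Proposition 4.5.** *Suppose the entropy problem with error $\delta=Cn\log n$ can be solved in polynomial time. Then membership in $K$ can be decided in time polynomial in the input size and $1/\beta$, with errors only within distance $\beta$ of the boundary.*

*Proof.* We may assume $\beta\le r$. Given a rational $B$ with $\frac12\le\|B\|\le1$, it suffices to find $t^*=\max\{t:tB\in K\}$ to within $\beta$. Note that $t^*\in[r,2]$, and that for $0\le t<t^*$ the point $tB$ lies in the $r(t^*-t)/2$-interior.

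Put $I(t)=\mathrm{KL}_F(tB)$. By Lemma 4.1, $I(t)\le M:=N\log(24/(r\beta))$ whenever $0\le t\le t^*-\beta/2$. Choose rationals $\ell$ and $s$, each within a factor $2$ of its bound, with
$$
\ell\le\frac\beta{2M},\qquad s\le\frac\ell4\,e^{-(8\delta+4)/q}.
$$
Since $\delta/q=O(\log n)$, both are inverse polynomial.

For $t=\ell,\ \ell+s,\ \ell+2s,\dots$, estimate $I(t)-I(t-\ell)$ to within $2\delta$. Stop as soon as the estimate exceeds $2\delta+1$.

If $t\le t^*-\beta$, convexity and nonnegativity give $I(t)-I(t-\ell)\le2\ell M/\beta\le1$, so the scan does not stop. Now suppose it reaches the first grid point with $t\ge t^*-2s$. There $t^*-t>s$, and Lemma 4.4 gives
$$
I(t)-I(t-\ell)\ge\frac q2\log\frac\ell{4s}\ge4\delta+2,
$$
so the scan stops. Thus it ends within $\beta$ of $t^*$, after at most $2/s$ steps. Every query lies in the $rs/2$-interior, so the promise always holds. ∎

## 5 Approximate Counting Oracle via the Weyl Group

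### 5.1 The differential equation

Give $W$ the uniform probability measure, and write $e$ for its identity element. Fix $x,y\in\mathfrak a$. For $\theta>0$, put
$$
\Phi^\theta_t(w)=E_{\theta k}(wx,\theta ty),\qquad S(t)=S_k(x,ty)=\int_0^t\lambda(u)\,\frac{du}u .
$$
The vector $\Phi^\theta_t$ is positive by (D2). Taking the radial derivative in (D1) gives
$$
t\,\dot\Phi^\theta_t=\theta\,(tD-\Lambda)\,\Phi^\theta_t,\qquad\Phi^\theta_0=1. \tag{3}
$$
Because $tD-\Lambda$ is symmetric, $t\frac d{dt}\log\|\Phi^\theta_t\|_2\le\theta\lambda(t)$. Hence
$$
t\longmapsto\|\Phi^\theta_t\|_2\,\exp(-\theta S(t))\quad\text{is nonincreasing and equals 1 at }t=0. \tag{4}
$$

### 5.2 The limit at infinity

**Lemma 5.1.** *If $x,y$ lie in the same open chamber, then $\lim_{t\to\infty}\Phi^1_t(e)\exp(-S(t))=|W|\kappa_k$.*

*Proof.* The largest entry $\langle x,y\rangle$ of $D$ occurs only at $w=e$, and the diagonal entries of $\Lambda$ equal $\gamma$. Perturbation of a simple eigenvalue gives
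$$
\lambda(t)=t\langle x,y\rangle-\gamma+O(1/t). \tag{5}
$$
So $S(t)-t\langle x,y\rangle+\gamma\log t$ converges. By (D4), the limit $L_\theta=\lim_t\Phi^\theta_t(e)\exp(-\theta S(t))$ exists and has the form $c_{\theta k}\,\theta^{-\theta\gamma}\exp(\theta b_0)$, with $b_0$ independent of $\theta$.

In (D5), write each gamma factor in terms of $\chi$. The powers of $\theta$ cancel, and we obtain
$$
L_\theta=\exp(\theta b)\prod_{\alpha\in R_+}\frac{\chi(\theta\rho_\alpha+\theta k_\alpha)}{\chi(\theta\rho_\alpha)},
$$
with $b$ independent of $\theta$. It remains to show that $b=0$.

By Stirling's formula, the product tends to a positive constant as $\theta\to\infty$. By (4), $L_\theta\le\sqrt{|W|}$. So $b\le0$.

For the other direction, fix a large $T$ and let $\theta\ge1$. We bound $\Phi^\theta$ from below on three intervals. The constants depend on $x,y,k$, and on $T$ where indicated, but never on $\theta$.

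*On $[0,T]$.* The off-diagonal part of $tD-\Lambda$ is nonnegative and irreducible. So its top unit eigenvector $\Psi_t$ is positive and smooth in $t$, with $\Psi_0=1$. By compactness, $|\dot\Psi_t|\le C_T\Psi_t$ entrywise. From (3),
$$
\frac d{dt}\langle\Psi_t,\Phi^\theta_t\rangle\ge\Big(\frac{\theta\lambda(t)}t-C_T\Big)\langle\Psi_t,\Phi^\theta_t\rangle.
$$
Hence some entry of $\Phi^\theta_T$ is at least $\exp(\theta S(T)-TC_T)$.

*On $[T,T']$, where $T'=T+1/\theta$.* Let $Q=\gamma I-\Lambda$, a nonnegative irreducible matrix. Equation (3) gives $\dot\Phi^\theta_t\ge\theta\big(Q/(T+1)-C\big)\Phi^\theta_t$ entrywise. Therefore
$$
\Phi^\theta_{T'}\ge\exp\big(Q/(T+1)-C\big)\,\Phi^\theta_T.
$$
All entries of this matrix exponential are positive, and $\theta|S(T')-S(T)|\le\|D\|$. So $\Phi^\theta_{T'}(e)\exp(-\theta S(T'))\ge c_T>0$.

*On $[T',\infty)$.* Dropping the nonnegative off-diagonal terms in (3) gives
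$$
t\,\dot\Phi^\theta_t(e)\ge\theta\,(t\langle x,y\rangle-\gamma)\,\Phi^\theta_t(e).
$$
With (5), this yields $L_\theta\ge c_T\exp(-C\theta/T)$.

Letting $\theta\to\infty$ shows that $b\ge-C/T$. Since $T$ is arbitrary, $b=0$. ∎

*Proof of Theorem 3.3.* Write $\Phi=\Phi^1$. By (4),
$$
J_k(x,y)=\|\Phi_1\|_1\le\|\Phi_1\|_2\le\exp S(1).
$$
Both $J_k$ and $S_k$ are continuous. They are also $W$-invariant in each argument, since $\Lambda$ commutes with left and right translations. So for the lower bound we may assume that $x,y$ lie in the same open chamber. For $t\ge1$, (4) gives
$$
\frac{J_k(x,y)}{\exp S(1)}\ \ge\ \frac{\|\Phi_1\|_2}{\sqrt{|W|}\,\exp S(1)}\ \ge\ \frac{\|\Phi_t\|_2}{\sqrt{|W|}\,\exp S(t)}\ \ge\ \frac{\Phi_t(e)}{|W|\exp S(t)}.
$$
The right side tends to $\kappa_k$ by Lemma 5.1. The function $\chi$ is increasing, because $\Gamma'(1+s)/\Gamma(1+s)>\log s$. So $\kappa_k\ge1/|W|$.

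The upper bound is attained at $y=0$. For the lower bound, put $u_w(t)=\Phi_t(w)\exp(-S(t))$. These functions are bounded by (4). For $w\ne e$ and large $t$, equations (3) and (5) give $\dot u_w\le-cu_w+C/t$ with $c>0$. So $u_w(t)\to0$, and $J_k(x,ty)\exp(-S(t))\to\kappa_k$. ∎

### 5.3 Other computability issues

**Lemma 5.2 (Exact oracle).** *For rational data, $\log J_k(x,y)$ can be computed to within $\varepsilon$ in time polynomial in $|Wx|$, $\|x\|\|y\|$, $\log(1/\varepsilon)$ and the bit size.*

*Proof.* Equation (3) descends to functions on the orbit $Wx$. Expand $\Phi^1_t=\sum_jt^j\phi_j$. Then
$$
\phi_0=1,\qquad(j+\Lambda)\phi_j=D\phi_{j-1}.
$$
Since $\Lambda$ is positive semidefinite, $\|\phi_j\|_2\le(\|x\|\|y\|)^j/j!$. Also $J_k\ge\exp(-\|x\|\|y\|)$ by (D2). So $O(1+\|x\|\|y\|+\log(1/\varepsilon))$ terms suffice, and they are found by exact rational linear algebra. ∎

In large rank we rescale the multiplicities to reach a determinant. Let $\Delta$ denote the Vandermonde product, and let $x^2=(x_1^2,\dots,x_n^2)$. If the roots $e_i\pm e_j$ that are present have $k_\alpha=1$, then $J_k(x,y)$ is a constant multiple of
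$$
\frac{\det[e^{x_iy_j}]}{\Delta(x)\Delta(y)},\qquad\frac{\det\big[{}_0F_1(k_0+\frac12;\,x_i^2y_j^2/4)\big]}{\Delta(x^2)\Delta(y^2)},\qquad\frac{\det[\cosh x_iy_j]+\det[\sinh x_iy_j]}{\Delta(x^2)\Delta(y^2)} \tag{6}
$$
in types $A$, $B$ and $D$ respectively. Here $k_0>0$ is the value of $k$ on the roots parallel to the $e_i$. The first and third are Harish-Chandra's formulas [HC57], and the second follows from [BF98, GR89]. The constant is fixed by $J_k(x,0)=1$. It is the reciprocal of the product of the first $n$ nonzero Taylor coefficients of the function in the first determinant.

**Proposition 5.3 (Approximate oracle).** *In the setting of Theorem 3.2, let $r_0\ge8$. There is a convex $1$-Lipschitz function $\widetilde{\mathcal E}$ on $\mathfrak a$ with*
$$
|\widetilde{\mathcal E}-\mathcal E_F|\le2\sum_{i:\,r_i>r_0}\log|W_i|.
$$
*It can be evaluated at $y$ to within $\varepsilon$ in time $\exp(O(r_0\log r_0))$ times a polynomial in $N$, $\|y\|$, $\log(1/\varepsilon)$ and the bit size.*

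*Proof.* The function $\mathcal E_F$ is a sum over the irreducible factors, which we treat separately. For a factor of rank at most $r_0$, keep its term and use (D3) and Lemma 5.2.

For any other factor, let $x$ be the component of $F$ and choose $\theta\in\{2,1,\frac12\}$ so that $\theta k_{e_i-e_j}=1$. Replace $\log J_k(x,y)$ by
$$
\theta^{-1}\log J_{\theta k}(x,\theta y).
$$
By Theorem 3.3 and (2), both quantities lie between $S_k(x,y)-2\log|W_i|$ and $S_k(x,y)$. By (D2), the resulting sum is convex and its gradient has norm at most $\|F\|\le1$.

The new term is given by (6). By (D2) and symmetry, it is $\|x\|$-Lipschitz in $y$ and $\|y\|$-Lipschitz in $x$. So, at the cost of a small fraction of $\varepsilon$, we may perturb $x$ and $y$ until every factor of the denominator has absolute value at least $(\varepsilon/\mathrm{poly}(N,\|y\|))^2$. The matrix entries are at most $\exp(O(1+\|y\|))$, and $J_{\theta k}\ge\exp(-O(1+\|y\|))$. Therefore polynomially many bits of each entry suffice, and we obtain them from the Taylor series. ∎

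## 6 Applications

### 6.1 Symmetric Schur–Horn orbitopes

Let $\mathrm{SO}(n)$ act on traceless real symmetric matrices. The root system is $A_{n-1}$ and $k=\frac12$. For constant $k$, the product in Theorem 3.3 telescopes, and Stirling's bounds give
$$
\kappa_k=\frac1{n!}\prod_{j=2}^n\frac{\chi(jk)}{\chi(k)}\ge\frac{e^{-n/(12k)}}{\sqrt{n!}}.
$$
Let $F$ and $A$ be diagonal, with $A$ an interior point. Write $\mathrm{KL}^{\mathbb R}$ and $\mathrm{KL}^{\mathbb C}$ for the optimal values on the orthogonal and unitary orbits. Applying (2) with $\theta=2$ and taking Legendre transforms, we obtain
$$
\Big|\mathrm{KL}^{\mathbb R}_F(A)-\tfrac12\mathrm{KL}^{\mathbb C}_F(A)\Big|\le\tfrac12\log n!+\tfrac n6 .
$$
This holds for all spectra, however close $A$ is to the boundary. So the algorithm here is to solve the unitary problem of [LV20b] and halve both the value and the optimizer.

### 6.2 Fan orbitopes

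Let $\mathrm{SO}(p)\times\mathrm{SO}(q)$ act on real $p\times q$ matrices, with $2\le p\le q$. For $p<q$ the root system is $B_p$, with $k=\frac12$ on the long roots and $k_0=(q-p)/2$. For $p=q$ it is $D_p$, a case that includes the convex hull of $\mathrm{SO}(p)$. Theorem 3.2(1) gives error $O(p\log p)$, independently of $q$.

In this family and the previous one, $|WF|$ is polynomial if all but boundedly many singular values vanish, or all but boundedly many eigenvalues coincide, respectively. Theorem 3.2(3) then gives the full $\log(1/\varepsilon)$ guarantee of [LV20b].

### 6.3 Other representations

Theorem 3.1(2) applies to alternating $3$-forms and to harmonic polynomials of each degree at least three under $\mathrm{SO}(n)$. It also applies to pure states of three or more $n$-dimensional parties under local unitaries.

The boundary already appears for matrices. Complex $n\times n$ matrices are tractable under $\mathrm U(n)\times\mathrm U(n)$, and real ones are tractable under $\mathrm{SO}(n)\times\mathrm{SO}(n)$. Complex matrices under $\mathrm U(n)\times\mathrm{SO}(n)$ are NP-hard.
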